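\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\prefs}{\mathcal{P}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fp}{\mathbb{F}_p}
\renewcommand{\thesection}{\Roman{section}}

\title{Detecting Consensus of Every Level in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Level-$r$ consensus} and \emph{Flexible Consensus} are conditions under which the frequencies in a preference profile decrease with the distance from a central preference. For a profile with $n'$ distinct strict preferences over $K$ alternatives, Nitzan, Nitzan and Segal-Halevi detect level-1 consensus and Flexible Consensus in time $O(n'^2K\sqrt{\log K}+n'^2\log n')$.

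We solve both problems deterministically in time $O(n'K)$ on a word RAM, given the table of frequencies, and show that this is optimal in the worst case. In the same time we handle all levels $r=1,\dots,K!/2$ at once: we find every preference around which there is consensus of some level, together with its least level. This includes the top levels, at which the center need not be held by any voter.

We also show that, with $n$ voters and $n$ known in advance, a bounded-error randomized algorithm detects level-1 consensus in one pass, in time $O(nK)$ and with $O(K^6)$ words of memory. For Flexible Consensus, any constant number of passes requires $\Omega(K!/K^2)$ bits in the worst case.

\medskip\noindent JEL classification numbers: D71, C63

\noindent\textbf{Keywords}: domain restrictions, level-$r$ consensus, recognition algorithms.
\end{abstract}

\section{Introduction}

Mahajne, Nitzan and Volij \cite{MNV} introduced a hierarchy of relaxations of unanimity, called \emph{consensus of level $r$} around a preference $\sigma_0$. With $K$ alternatives, the levels run from $r=1$, the most demanding, to $r=K!/2$. They proved that:
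\begin{itemize}
\item at every level, the top alternative of $\sigma_0$ is a weak Condorcet winner;
\item at every level, the majority relation of an odd number of voters equals $\sigma_0$;
\item for $r\le (K-1)!$, the top alternative of $\sigma_0$ wins under every scoring rule.
\end{itemize}
Nitzan, Nitzan and Segal-Halevi \cite{NNS} showed that these conclusions also follow from a weakening of level-1 consensus, which they named \emph{Flexible Consensus}. Their Theorems 1 and 4 give algorithms that detect level-1 consensus and Flexible Consensus in time
\[
O\bigl(n'^2K\sqrt{\log K}+n'^2\log n'\bigr),
\]
once the $n'$ distinct preferences of the $n$ voters have been tabulated. These algorithms try every most frequent preference as the center, and compute each distance by the method of Chan and P\u{a}tra\c{s}cu \cite{CP}. We know of no later improvement. This leads to three questions:
\begin{enumerate}
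\item What is the optimal time for these two tests?
\item Can every level of the hierarchy be tested efficiently?
\item Does a test have to store the profile?
\end{enumerate}

The first question has been studied for many other domain restrictions. For instance, single-peakedness can be recognized in linear time \cite{ELO}; Elkind, Lackner and Peters \cite{ELP} survey the area. Regarding the second, Poliakov \cite{Pol} proved that level $r$ is equivalent to level 1 for $r\le K!/2-c$, where $c\le K(K-1)/4$ depends only on $K$. The algorithm of \cite{NNS} therefore covers those levels. For the remaining levels we know of no earlier polynomial-time test. Their definition compares sets of about $K!/2$ preferences each, however short the profile is.

We answer the first question by a deterministic algorithm with run-time $O(n'K)$ (Theorem~\ref{thm:one}) and a matching worst-case lower bound (Theorem~\ref{thm:lower}). Including the tabulation, the time is $O(nK)$.

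Our main result answers the second question. In the same time $O(n'K)$ we find all centers of consensus of all levels, and the least level for each center (Theorem~\ref{thm:all}). The proof rests on a description of majority ties. For $K\ge4$ it shows that there are at most two centers, and that below the top level the center is the strict majority relation for even as well as odd $n$ (Proposition~\ref{prop:center}).

The third question separates the two notions. If a small probability of error is allowed and $n$ is known, level-1 consensus can be tested in one pass and linear time with polynomially many (in $K$) words of memory. Flexible Consensus needs $\Omega(K!/K^2)$ bits in the worst case (Theorem~\ref{thm:stream}).

\section{Definitions}

There are $K\ge3$ alternatives. A \emph{preference} is a strict total order on them, and $\prefs$ is the set of preferences. Put $N=K!$ and $D=\binom K2$. We write $\bar\tau$ for the reverse of $\tau$, and $\pos_\tau(a)\in\{1,\dots,K\}$ for the position of $a$ in $\tau$. A \emph{profile} is a list of $n\ge1$ preferences, one per voter. The \emph{frequency} $\mu(\tau)$ is the number of voters holding $\tau$, and $\mu(C)=\sum_{\tau\in C}\mu(\tau)$. A preference is \emph{present} if its frequency is positive, and \emph{absent} otherwise. The number of present preferences is $n'\le\min(n,K!)$.

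The \emph{inversion distance} $d(\sigma,\tau)$ counts the pairs of alternatives on which $\sigma$ and $\tau$ disagree. When a preference $\sigma_0$ has been fixed, we write $d(\tau)=d(\tau,\sigma_0)$, $T_j=\{\tau:d(\tau)=j\}$ and $t_j=|T_j|$. Note that $d(\bar\tau)=D-d(\tau)$.

\begin{definition}[\cite{MNV}]\label{def:level}
Let $C,C'\subseteq\prefs$ be disjoint. We say that $C$ is \emph{at least as close} to $\sigma_0$ as $C'$ if some bijection $\phi:C\to C'$ satisfies $d(\tau)\le d(\phi(\tau))$ for all $\tau\in C$. It is \emph{closer} if, in addition, one of these inequalities is strict. For $1\le r\le N/2$, the profile has \emph{consensus of level $r$ around $\sigma_0$} if, among disjoint sets $C,C'$ of size $r$:
\begin{enumerate}
\item $\mu(C)\ge\mu(C')$ whenever $C$ is at least as close as $C'$;
\item $\mu(C)>\mu(C')$ for some $C$ that is closer than $C'$.
\end{enumerate}
\end{definition}
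Thus level-1 consensus says that $\mu(\tau)$ is a non-constant, non-increasing function of $d(\tau)$.

\begin{definition}[\cite{NNS}]
The profile has \emph{Flexible Consensus around $\sigma_0$} if $d(\tau)<d(\tau')$ implies $\mu(\tau)\ge\mu(\tau')$.
\end{definition}
In either definition we call $\sigma_0$ a \emph{center}.

Let $C(a>b)$ be the set of preferences that rank $a$ above $b$, and let $w^{ab}\tau$ be obtained from $\tau$ by exchanging $a$ and $b$. It is proved in \cite[Appendix B]{NNS} that
\begin{equation}\label{eq:switch}
d(\tau)<d(w^{ab}\tau)\qquad\text{whenever }\sigma_0,\tau\in C(a>b).
\end{equation}
Every preference can be built by inserting the alternatives in the order $\sigma_0$, placing the $i$-th one above exactly $c_i\in\{0,\dots,i-1\}$ of its predecessors. This is a bijection between preferences and \emph{codes} $(c_1,\dots,c_K)$, and $d(\tau)=\sum_i c_i$.

Run-times refer to the word RAM with words of $\Theta(\log(nK))$ bits. A preference is stored as an array of $K$ words, listing the alternatives from best to worst. The \emph{frequency table} has one row for each present preference, together with its frequency. Strings can be sorted in time linear in their total length plus the alphabet size \cite[Section 3.2]{AHU}, so the table can be built from the profile in time $O(nK)$.

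\section{Algorithm for Detecting Level-1 and Flexible Consensus}\label{sec:one}

\begin{theorem}\label{thm:one}
Given the frequency table, Algorithm~\ref{alg:one} decides whether the profile has level-1 consensus and whether it has Flexible Consensus, and returns a center when there is one, in time $O(n'K)$.
\end{theorem}

We first reduce the number of candidates to one, and then reduce the cost per row to $O(K)$.

\subsection{One candidate suffices}

The \emph{Borda score} of $a$ is $\beta(a)=\sum_\tau\mu(\tau)(K-\pos_\tau(a))$. A \emph{Borda order} is a preference that lists the alternatives by non-increasing score. That every center of Flexible Consensus is a Borda order follows from \cite[Lemma 4]{NNS}; see \cite{MV} for a related result on another notion of consensus. The converse comes from the equality case, much as majority ties are treated in \cite[Lemma 3]{NNS}.

\begin{lemma}\label{lem:borda}
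If the profile has Flexible Consensus, then its centers are exactly the Borda orders, and all of them are present. The same holds for level-1 consensus.
\end{lemma}
\begin{proof}
Level-1 consensus implies Flexible Consensus around the same center. Let $\sigma_0$ be a center, and let it rank $a$ above $b$. Pairing $\tau$ with $w^{ab}\tau$ gives
\[
\beta(a)-\beta(b)=\sum_{\tau\in C(a>b)}\bigl(\pos_\tau(b)-\pos_\tau(a)\bigr)\bigl(\mu(\tau)-\mu(w^{ab}\tau)\bigr).
\]
The first factor is positive, and the second is non-negative by \eqref{eq:switch}. Hence $\sigma_0$ is a Borda order, and $\beta(a)=\beta(b)$ implies that $\mu$ is invariant under $w^{ab}$. Every Borda order is obtained from $\sigma_0$ by successive exchanges of alternatives with equal scores. These exchanges preserve frequencies and distances, so they take centers to centers. Finally, a center has maximum frequency, so it is present.
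\end{proof}

\subsection{Computing distances}

Put $J=\lceil\log_2n'\rceil+1$. Call the profile \emph{sparse} if $K\ge2J+1$, and \emph{dense} otherwise. Let $L=J$ in the sparse case and $L=D$ in the dense case. Given $\sigma_0$, partition $\prefs$ into the \emph{layers}
\[
P_j=T_j\quad(0\le j<L),\qquad P_L=\{\tau:d(\tau)\ge L\}.
\]
Put $U=\prefs\setminus P_L$ and $W=\mu(P_L)$. In both cases $L\le\min(K^2,2J^2)$, so
\begin{equation}\label{eq:L}
L^c=O(n')\quad\text{for every constant }c.
\end{equation}
A dense profile satisfies $2^{K/2}\le2^J\le4n'$. A sparse profile satisfies
\begin{equation}\label{eq:sparse}
t_{J-1}\ge n',\qquad t_J\ge2n',\qquad |U|\le|P_L|.
\end{equation}
Indeed, codes with entries in $\{0,1\}$ show that $t_j\ge\binom{K-1}{j}\ge\binom{2j}{j}\ge2^j$ for $j\le J$. Also, reversal maps $U$ into $P_L$, because $D\ge K>2J$.

\begin{lemma}\label{lem:layers}
Given $\sigma_0$, the numbers $t_0,\dots,t_L$ and the layer of every present preference can be computed in time $O(n'K)$.
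\end{lemma}
\begin{proof}
By the description of codes, $t_j$ is the coefficient of $x^j$ in $\prod_{i=1}^K(1+x+\dots+x^{i-1})$. We have $t_j\le K^j$, since each member of $T_j$ is reached from $\sigma_0$ by $j$ adjacent swaps. So $t_0,\dots,t_L$ are obtained by $O(KL^2)$ additions of numbers of $O(L)$ words. By \eqref{eq:L} this costs $O(n'K)$.

Rename the alternatives so that $\sigma_0=(1,\dots,K)$. In the sparse case, run insertion sort on a copy of each row, and stop it after $J$ swaps. A complete run on $\tau$ makes exactly $d(\tau)$ swaps, so this finds the layer in time $O(K+J)=O(K)$.

In the dense case, split the alternatives into three intervals of size at most $\lceil K/3\rceil$. Tabulate the number of ones in every bit mask of that length, in time $O(2^{K/3})=O(n')$. Scan each row from the top, keeping the alternatives seen so far in three masks. The number of those that are larger than the current alternative is found by one shift and at most three look-ups. These numbers add up to $d(\tau)$.
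\end{proof}

\begin{algo}[Detection of level-1 and Flexible Consensus]\label{alg:one}\leavevmode

\noindent INPUT: A frequency table.

\noindent OUTPUT: For each of the two notions, a center or the answer ``none''.
\begin{enumerate}
\item Compute the Borda scores, and find a row $\sigma_0$ that is a Borda order. If there is no such row, answer ``none'' for both notions.
\item For $j=0,\dots,L$, compute the least and greatest frequencies $\lo_j$ and $\hi_j$ in $P_j$, counting absent preferences too.
\item For Flexible Consensus, answer $\sigma_0$ if $\lo_j\ge\hi_{j+1}$ for all $j<L$, and ``none'' otherwise.
\item For level-1 consensus, answer $\sigma_0$ if step 3 did so, $\lo_j=\hi_j$ for all $j$, and $\hi_0>\lo_L$. Otherwise answer ``none''.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:borda} it is enough to test the row found in step 1. In the dense case, steps 3 and 4 restate the definitions. In the sparse case the inequalities of step 3 are still necessary. They also force $W=0$: if $W>0$, then fewer than $n'\le t_{J-1}$ members of $P_{L-1}$ are present, so $\lo_{L-1}=0<\hi_L$. When $W=0$, steps 3 and 4 again restate the definitions.

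Step 1 takes time $O(K)$ per row. Step 2 takes time $O(n'K)$ by Lemma~\ref{lem:layers}, since a layer contains an absent preference exactly when its size exceeds its number of rows. (In the sparse case $\lo_L=0$ by \eqref{eq:sparse}.) Steps 3 and 4 take time $O(L)$.
\end{proof}

\section{Centers of Level-$r$ Consensus}\label{sec:centers}

\subsection{A reformulation}

Fix $\sigma_0$. A \emph{signing} is a map $\eps:\prefs\to\{-1,0,1\}$. Its \emph{size} is the number of entries $+1$, its \emph{value} is $\sum_\tau\eps(\tau)\mu(\tau)$, and its \emph{partial sums} are $S_j(\eps)=\sum_{d(\tau)\le j}\eps(\tau)$. It is \emph{admissible} if $S_j(\eps)\ge0$ for all $j$ and $S_D(\eps)=0$. An admissible signing of size $r$ has $N-2r$ zeros, which is an even number.

Matching the members of $C$ and $C'$ in order of distance shows that $C$ is at least as close as $C'$ exactly when $\eps=\one_C-\one_{C'}$ is admissible. It is closer exactly when, in addition, some partial sum is positive. If all partial sums vanish, then $-\eps$ is admissible too, and part 1 of Definition~\ref{def:level} forces the value to be zero. Consensus of level $r$ is therefore equivalent to the conjunction of:
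\begin{quote}
(Condition $1_r$)\quad Every admissible signing of size $r$ has non-negative value.

(Condition $2_r$)\quad Some admissible signing of size $r$ has positive value.
\end{quote}
An admissible signing of size $r'\ge r$ consists of $r'$ matched pairs, and any $r$ of these pairs form an admissible signing. The average value over these choices is $r/r'$ times the original value. Hence (compare \cite[Proposition 1]{MNV})
\begin{equation}\label{eq:mono}
1_r\Rightarrow1_{r'}\quad\text{and}\quad2_{r'}\Rightarrow2_r\qquad\text{for }r\le r'.
\end{equation}

Both parts of Lemma~\ref{lem:borda} fail at level $N/2$, where every admissible signing has $\eps(\sigma_0)=1$ and $\eps(\bar\sigma_0)=-1$. If three voters hold $\sigma_0$ and two voters move its top alternative to the bottom, then $\sigma_0$ is a center but not a Borda order. If $K$ is odd and there is one voter for each member of $T_1$, then the value $S_1(\eps)-1$ is even and at least $-1$, and it is sometimes positive. So $\sigma_0$ is a center although it is absent.

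List $\prefs$ as $\tau_1,\dots,\tau_N$ by non-decreasing distance from $\sigma_0$. Along this list, the sign sequences
\[
\alpha=(+,-,+,-,\dots,+,-),\qquad\alpha'=(+,\;+,-,\dots,+,-,\;-)
\]
are admissible signings of size $N/2$. Call $\sigma_0$ \emph{degenerate} if $\mu(\sigma_0)=\mu(\bar\sigma_0)$ and $\mu$ is constant on $\prefs\setminus\{\sigma_0,\bar\sigma_0\}$.

\begin{lemma}\label{lem:degenerate}
Assume Condition $1_r$. Then Condition $2_r$ holds if and only if $\sigma_0$ is not degenerate.
\end{lemma}
\begin{proof}
Suppose that $2_r$ fails. By \eqref{eq:mono}, all admissible signings of size $N/2$ have value zero. For $2\le i\le N-2$, one of $\alpha,\alpha'$ has $(-,+)$ in places $(i,i+1)$. Replacing this by $(+,-)$ keeps it admissible, so $\mu(\tau_i)=\mu(\tau_{i+1})$. The value of $\alpha$ is then $\mu(\tau_1)-\mu(\tau_N)$, and it is zero. So $\sigma_0$ is degenerate.

Conversely, let $\mu$ equal $u$ on $\{\sigma_0,\bar\sigma_0\}$ and $v$ elsewhere. All admissible signings of size $N/2$ have value zero, which settles the case $r=N/2$. If $r<N/2$, then $1_{N/2-1}$ holds. The alternating signings supported on $\tau_1,\dots,\tau_{N-2}$ and on $\tau_3,\dots,\tau_N$ have values $u-v$ and $v-u$. So $u=v$, and every admissible signing has value zero.
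\end{proof}

By \eqref{eq:mono} and Lemma~\ref{lem:degenerate}, a center of level $r$ is a center of all higher levels.

\subsection{Majority ties}

Suppose that $\sigma_0$ ranks $a$ above $b$. Let $\eps^{ab}$ be $+1$ on $C(a>b)$ and $-1$ on $C(b>a)$. Its value is the majority margin of $a$ over $b$, and it is admissible by \eqref{eq:switch}. This is the reason why a center agrees with the weak majority relation \cite{MNV}. We need to know that $\eps^{ab}$ is admissible with room to spare. The proof is in Appendix~\ref{app:slack}.

\begin{lemma}\label{lem:slack}
Let $K\ge4$. Then $S_j(\eps^{ab})\ge1$ for $0\le j\le D-1$, and $S_j(\eps^{ab})\ge2$ for $1\le j\le D-2$.
\end{lemma}

Put $\nu(\tau)=\mu(\tau)-\mu(\bar\tau)$, and call a preference $\sigma$ \emph{dominant} if
\[
\nu(\sigma)=\tfrac12\sum_{\tau\in\prefs}\max(\nu(\tau),0)>0 .
\]
There are at most two dominant preferences, and they are present.

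\begin{proposition}\label{prop:center}
Let $K\ge4$, and let the profile have consensus of level $r$ around $\sigma_0$.
\begin{enumerate}
\item If no two alternatives are tied in the majority vote, then $\sigma_0$ is the strict majority relation.
\item If some two alternatives are tied, then $\sigma_0$ is dominant and $r=N/2$.
\end{enumerate}
In particular, there are at most two centers over all levels together.
\end{proposition}
\begin{proof}
Condition $1_{N/2}$ holds by \eqref{eq:mono}. Applying it to the signings $\eps^{ab}$ proves part 1.

For part 2, suppose that $\eps^{ab}$ has value zero. Let $X=C(a>b)\setminus\{\sigma_0\}$ and $Y=C(b>a)\setminus\{\bar\sigma_0\}$. Exchange the signs of some $\tau\in X$ and $\tau'\in Y$. A partial sum $S_j$ can decrease only if $d(\tau)\le j<d(\tau')$. In that case it decreases by 2, and $1\le j\le D-2$. By Lemma~\ref{lem:slack} the new signing is admissible. Its value is $2(\mu(\tau')-\mu(\tau))$, so
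\begin{equation}\label{eq:XY}
\max_X\mu\le\min_Y\mu .
\end{equation}
Reversal maps $X$ onto $Y$. Hence $\nu\le0$ on $X$ and $\nu\ge0$ on $Y$, and the tie says that
\[
\nu(\sigma_0)=\mu(Y)-\mu(X)=\sum_{\tau\in Y}\nu(\tau).
\]
If this number were zero, \eqref{eq:XY} would make $\mu$ constant on $X\cup Y$. Then $\sigma_0$ would be degenerate, contrary to Lemma~\ref{lem:degenerate}. So the number is positive, and $\sigma_0$ is dominant.

Finally, change the signs of $\sigma_0$ and $\bar\sigma_0$ in $\eps^{ab}$ to zero. By Lemma~\ref{lem:slack} the result is admissible. It has size $N/2-1$ and value $-\nu(\sigma_0)<0$. By \eqref{eq:mono}, $r=N/2$.
\end{proof}

\section{Algorithm for Detecting Consensus of Every Level}

\begin{theorem}\label{thm:all}
Given the frequency table, Algorithm~\ref{alg:all} lists all preferences around which the profile has consensus of some level $r\in\{1,\dots,K!/2\}$, each with its least level, in time $O(n'K)$.
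\end{theorem}

A level other than 1 is reported by its difference from $K!/2$, so $K!$ need not be written out. We first find a bounded list of candidates, and then show how to test one candidate at all levels simultaneously.

\subsection{Finding the candidates}

In a sparse profile, all distant voters can be counted against the center at once.

\begin{lemma}\label{lem:extend}
Let the profile be sparse.
\begin{enumerate}
\item Every $\eta:U\to\{-1,0,1\}$ with non-negative partial sums $S_0,\dots,S_{L-1}$ extends to an admissible signing that is $-1$ on all present members of $P_L$ and has at most one zero in $P_L$.
\item If $\sigma_0$ is a center of some level, then $W\le\mu(\sigma_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Start with $-1$ on all of $P_L$. The sum of all signs is then at most $|U|-|P_L|\le0$. Go through the absent members of $P_L$ by non-decreasing distance, raising each sign first to $0$ and then to $+1$, and stop as soon as the sum is zero. This happens at some point, because raising all of them gives a sum of at least $|P_L|-2n'\ge0$.

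Let $j\ge J$. If all absent preferences at distances $J,\dots,j$ have sign $+1$, then $S_j\ge t_J-2n'\ge0$ by \eqref{eq:sparse}. Otherwise all preferences at distance greater than $j$ have sign $-1$, and $S_j$ equals their number.

(2) Extend the restrictions of $\alpha$ and $\alpha'$ to $U$ by part 1. The extensions have no zeros, since the number of zeros is even. The two restrictions add up to $2\cdot\one_{\{\sigma_0\}}$, so the two values add up to $2\mu(\sigma_0)-2W$. Both values are non-negative by Condition $1_{N/2}$.
\end{proof}

Sorting the alternatives by majority comparisons would cost $O(n'K\log K)$. To remove the logarithm in the sparse case, we start from median positions and repair the result by insertion sort. Both devices are known in rank aggregation \cite{DKNS,FKMSV}. We use the Diaconis--Graham inequalities \cite{DG}:
\begin{equation}\label{eq:DG}
d(\sigma,\tau)\le\|\pos_\sigma-\pos_\tau\|_1\le2d(\sigma,\tau).
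\end{equation}

\begin{lemma}\label{lem:candidates}
A list of at most six preferences that contains every center of every level can be computed in time $O(n'K)$.
\end{lemma}
\begin{proof}
For $K=3$, list all of $\prefs$. Let $K\ge4$. Sorting the rows together with their reverses gives $\nu$ in time $O(n'K)$. List the dominant preferences (at most two) and the preferences of frequency greater than $n/4$ (at most three). By Proposition~\ref{prop:center}, a center $\sigma_0$ that is still missing is the strict majority relation, and it has $\mu(\sigma_0)\le n/4$. We add one more preference, which equals $\sigma_0$ if such a center exists.

\emph{Dense case.} Split the alternatives into three blocks of size at most $\lceil K/3\rceil$. For each alternative $a$, block $\Gamma$ and set $Z\subseteq\Gamma$, count the voters for whom $Z$ is the set of members of $\Gamma$ ranked above $a$. Scanning the rows with three bit masks does this with three counter updates per entry. The number of voters who rank $b$ above $a$ is a sum of $O(2^{K/3})$ counters. So all majority margins are found in further time $O(K^22^{K/3})=O(2^{K/2})=O(n')$. Order the alternatives by their numbers of majority wins.

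\emph{Sparse case.} For each $a$, let $m(a)\in\{1,\dots,K\}$ be a median of its $n$ positions in the profile. This is a weighted median of $n'$ numbers, so linear-time selection \cite{BFPRT} finds it in time $O(n')$. Bucket-sort the alternatives by $m$, and call the resulting preference $\sigma_1$.

Suppose that the missing center $\sigma_0$ exists. For each $a$, at least $n/2$ voters place $a$ at least $|m(a)-\pos_{\sigma_0}(a)|$ positions away from $\pos_{\sigma_0}(a)$. Lemma~\ref{lem:extend} gives $W\le n/4$, so at least $n/4$ of these voters have their preference in $U$. Summing over $a$ and using \eqref{eq:DG},
\[
\frac n4\,\|m-\pos_{\sigma_0}\|_1\le\sum_{\tau\in U}\mu(\tau)\,\|\pos_\tau-\pos_{\sigma_0}\|_1\le2Jn .
\]
Matching two lists of numbers in sorted order minimizes their $\ell_1$ distance. Hence $\|m-\pos_{\sigma_1}\|_1\le\|m-\pos_{\sigma_0}\|_1\le8J$, and so $d(\sigma_1,\sigma_0)\le16J\le8K$.

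Now apply insertion sort to $\sigma_1$, comparing alternatives by majority vote, and stop after at most $9K$ comparisons. Each comparison costs $O(n')$. If $\sigma_0$ exists, the sort reaches it within $K-1+d(\sigma_1,\sigma_0)<9K$ comparisons.
\end{proof}

\subsection{Testing a candidate}

Fix $\sigma_0$ and put $\ell_j=|P_j|$. For an integer $x$ with $|x|\le\ell_j$, define
\begin{align*}
F_j(x)={}&\bigl(\text{sum of the }\lfloor(\ell_j+x)/2\rfloor\text{ smallest frequencies in }P_j\bigr)\\
&-\bigl(\text{sum of the }\lfloor(\ell_j-x)/2\rfloor\text{ largest frequencies in }P_j\bigr).
\end{align*}
Put $F_j(x)=+\infty$ for $|x|>\ell_j$. To obtain signs on $P_j$ with sum $x$ at the least value, one starts from all signs $-1$ and raises the signs of the least frequent preferences first. So $F_j(x)$ is this least value. It is attained with no zero if $x\equiv\ell_j\pmod 2$. Otherwise it is attained with one zero, and at least one zero is necessary. If $v_1\le v_2\le\cdots$ are the frequencies in $P_j$, the successive differences of $F_j$ are $v_1,v_1,v_2,v_2,\dots$. Hence $F_j$ is convex.

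A \emph{path} is a vector $y=(y_0,\dots,y_{L-1})$ of non-negative integers. With the convention $y_{-1}=y_L=0$, define
\[
\Phi(y)=\sum_{j=0}^LF_j(y_j-y_{j-1}),\qquad
z(y)=\bigl|\{0\le j\le L:\ y_j-y_{j-1}-\ell_j\text{ is odd}\}\bigr|.
\]
The number $z(y)$ is even, because $\sum_j\ell_j=N$ is even. If the first $L$ terms of $\Phi(y)$ are finite, then every $y_j$ is at most $|U|<K^L$. In the sparse case the last term is then $-W$, because $y_{L-1}\le\ell_L$ and $\lfloor\ell_L/2\rfloor\ge n'$ by \eqref{eq:sparse}. So in that case we need only the parity of $\ell_L$, which is the parity of $|U|$.

Let $z^*=\min\{z(y):\Phi(y)<0\}$, with $z^*=\infty$ if there is no such path.

\begin{lemma}\label{lem:paths}
Condition $1_r$ holds if and only if $N-2r<z^*$.
\end{lemma}
\begin{proof}
Let $\eps$ be an admissible signing of size $r$ and negative value, and put $y_j=S_j(\eps)$ for $j<L$. The signs on $P_j$ add up to $y_j-y_{j-1}$ for every $j\le L$. So $\Phi(y)$ is at most the value of $\eps$, and $z(y)$ is at most its number of zeros. Hence $z^*\le N-2r$.

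Conversely, suppose that $\Phi(y)<0$ and $z(y)\le N-2r$. On each layer choose the signs described above that attain $F_j(y_j-y_{j-1})$. In the dense case this is an admissible signing with value $\Phi(y)$ and with $z(y)$ zeros. In the sparse case, keep these signs on $U$ and extend them by Lemma~\ref{lem:extend}. The value is again $\Phi(y)$. The number of zeros is again $z(y)$, since both numbers equal the number of zeros in $U$ rounded up to an even integer. So Condition $1_{r'}$ fails for $r'=(N-z(y))/2\ge r$. By \eqref{eq:mono}, Condition $1_r$ fails.
\end{proof}

The function $z$ is not convex, and the coordinates of a path have a large range. The next lemma overcomes both difficulties. It is a proximity statement of the kind developed by Hochbaum and Shanthikumar \cite{HS} and by Iwata and Shigeno \cite{IS}, and Appendix~\ref{app:prox} gives a proof. A \emph{parity class} is a class of paths under coordinatewise congruence modulo 2.

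\begin{lemma}\label{lem:prox}
Let $G_0,\dots,G_L:\mathbb Z\to\mathbb R\cup\{+\infty\}$ be convex, each finite exactly on a bounded interval. Put $\Psi(y)=\sum_{j=0}^LG_j(y_j-y_{j-1})$. Let $\Lambda$ be a parity class on which $\Psi$ is somewhere finite. Then every minimizer of $\Psi$ over all paths is within $\ell_\infty$ distance $L$ of some minimizer over $\Lambda$, and every minimizer over $\Lambda$ is within $\ell_\infty$ distance $L$ of some minimizer over all paths.
\end{lemma}

\begin{lemma}\label{lem:zstar}
Given $\sigma_0$, the number $z^*$ can be computed in time $O(n'K)$.
\end{lemma}
\begin{proof}
\emph{Step I: preparation.} Han's deterministic algorithm sorts $n'$ word-size integers in time $O(n'\log\log n')$ and linear space \cite{Han}. Since $n'\le K!$, it sorts the frequencies in time $O(n'K)$. Distribute them to the layers by Lemma~\ref{lem:layers}. For each layer store its number of absent preferences and the prefix sums of its positive frequencies; for the last layer of a sparse profile store only $W$. All numbers below have $O(L)$ words, so each term of $\Phi$ can now be evaluated in time $O(L)$.

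\emph{Step II: minimizing $\Phi$.} For $k=k_0,k_0-1,\dots,0$, where $k_0=\lceil L\log_2K\rceil$, we find a minimizer $y^{(k)}$ of $\Phi$ among the paths whose coordinates are multiples of $2^k$. We have $y^{(k_0)}=0$, since this is the only such path with finite $\Phi$. Apply Lemma~\ref{lem:prox} with $G_j(x)=F_j(2^kx)$ and the class of even paths. It shows that $y^{(k)}$ can be chosen within distance $2^kL$ of $y^{(k+1)}$. This leaves at most $2L+1$ choices for each coordinate. Each term of $\Phi$ involves only two consecutive coordinates, so dynamic programming over the states $(j,y_j)$ finds $y^{(k)}$ with $O(L^3)$ evaluations.

\emph{Step III: minimizing $z$.} The function $z$ is constant on each parity class. By Lemma~\ref{lem:prox}, a class that contains a path with $\Phi<0$ contains one within distance $L$ of $y^{(0)}$. Run the dynamic program on this window, adding to the state the number of odd terms counted so far by $z$. With $O(L^4)$ evaluations, this gives the least $\Phi$ in the window for each value of $z$, and hence $z^*$.

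Steps II and III take time $O(L^5\log K)$, which is $O(n'K)$ by \eqref{eq:L}.
\end{proof}

\begin{algo}[Detection of consensus of every level]\label{alg:all}\leavevmode

\noindent INPUT: A frequency table.

\noindent OUTPUT: All centers, each with its least level.
\begin{enumerate}
\item Compute the candidates of Lemma~\ref{lem:candidates}, and discard the degenerate ones.
\item Compute $z^*$ for each remaining candidate, and discard those with $z^*=0$.
\item Report each remaining candidate, with level $1$ if $z^*=\infty$, and with level $K!/2-(z^*/2-1)$ otherwise.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{lem:candidates}, no center is missed. By Lemmas~\ref{lem:degenerate} and~\ref{lem:paths}, a candidate is a center of level $r$ exactly when it is not degenerate and $N-2r<z^*$. A finite $z^*$ is even. It is also at most $N-2$, because the proof of Lemma~\ref{lem:paths} constructs a non-zero signing with $z^*$ zeros. So the reported levels are correct.

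A candidate is degenerate exactly when it has the same frequency as its reverse, and the table has either no other rows or $K!-2$ other rows of equal frequency. This is checked in time $O(n'K)$, stopping the computation of $K!$ once it exceeds $n'+2$. The run-time now follows from Lemmas~\ref{lem:candidates} and~\ref{lem:zstar}.
\end{proof}

\section{Optimality of the Run-Time}

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm that decides level-1 consensus, or one that decides Flexible Consensus, with error probability at most $1/3$.
\begin{enumerate}
\item If the input is a list of $n\ge2$ preferences, then on some input the algorithm reads $\Omega(nK)$ words in expectation.
\item If the input is a frequency table with $3\le n'\le K!$ rows, then on some input it reads $\Omega(n'K)$ words in expectation. For level-1 consensus we assume here that $n'=t_0+\dots+t_j$ for some $j$, as otherwise the answer is always negative.
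\end{enumerate}
\end{theorem}
\begin{proof}
We use block sensitivity \cite{Nis}. Suppose that a positive input has $s$ disjoint sets of words, each of which can be altered so as to give a negative input. On the positive input, the algorithm must read from each set with probability at least $1/3$. So it reads at least $s/3$ words in expectation.

(1) Take a unanimous profile. For one voter and one $i\le K/3$, exchange the entries in positions $3i-2$ and $3i$. The new profile has exactly two present preferences, at distance 3. A center would have to be one of them, but then its absent neighbors are closer than the other one. So there is neither Flexible nor level-1 consensus. Here $s=n\lfloor K/3\rfloor$.

(2) Give frequency $D+1-d(\tau_k)$ to $\tau_k$ for $k\le n'$, using the list of Section~\ref{sec:centers}. This is a positive input. For each odd $i<K$, swapping positions $i$ and $i+1$ divides $\prefs$ into pairs. At least $(n'-2)/2$ of these pairs meet the table and do not contain $\sigma_0$. In each such pair, the member closer to $\sigma_0$ is strictly more frequent. Swapping the entries $i$ and $i+1$ in the one or two rows of the pair exchanges the two frequencies. After that $\sigma_0$ is not a center. No other preference is a center, since $\sigma_0$ is still the only most frequent one. Here $s\ge\lfloor K/2\rfloor(n'-2)/2$.
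\end{proof}

The output of Algorithm~\ref{alg:all} decides level-1 consensus, so its run-time is optimal as well.

\section{Detection in a Single Pass}

In this section the voters arrive one at a time, and $n$ and $K$ are known in advance. Algorithms are randomized and may err with probability at most $1/3$.

\begin{theorem}\label{thm:stream}\leavevmode
\begin{enumerate}
\item Level-1 consensus can be decided, and a center found, in one pass, in total time $O(nK)$, with $O(K^6)$ words of memory.
\item Deciding Flexible Consensus in $q$ passes requires $\Omega(K!/(qK^2))$ bits of memory as $K\to\infty$, even for profiles with at most $2K!+2$ voters.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Define $J$ and $L$ as in Section~\ref{sec:one}, with $n$ in place of $n'$. Let $\rho\le D$ be the largest integer with $t_0+\dots+t_\rho\le n$. Then $\rho\le L$ by \eqref{eq:sparse}, and $\rho$ is computed as in Lemma~\ref{lem:layers}. Under level-1 consensus, the present preferences form a ball of radius at most $\rho$ around the center.

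Put $m=\rho+2$, $B=10m^2$ and $M=\max(n,20m^2K^2)$. Find a prime $p\in(M,2M]$ by applying the Miller--Rabin test to random integers. With failure probability $1/100$, this takes time polynomial in $\log M$ and $O(1)$ words. Draw $u_0$, and $u_a,\xi_a$ for each alternative $a$, independently and uniformly from $\Fp$. Define
\[
h(\tau)=\Bigl(\bigl(u_0+\textstyle\sum_au_a\pos_\tau(a)\bigr)\bmod p\Bigr)\bmod B,
\qquad g(\tau)=\textstyle\prod_a\xi_a^{\pos_\tau(a)},
\]
and the linear map $H:\Fp^{\prefs}\to\Fp^B$ by $(Hf)_b=\sum_{h(\tau)=b}g(\tau)f(\tau)$. Sparse random maps of this kind are standard in linear algebra algorithms \cite{CKL,CW}. Appendix~\ref{app:sketch} shows that $H$ is injective on any fixed subspace of dimension at most $m$ with probability at least $0.85$.

During the pass, maintain $H\mu$ and the Borda scores. This costs $O(K)$ per voter, because $g(\tau)$ is the product of the $K$ suffix products of the $\xi_a$ along $\tau$. After the pass, find a Borda order $\sigma_0$ by radix sort in base $K$, in time $O(K\log 2n)$. It does not depend on the random choices.

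Next compute $H\one_{T_0},\dots,H\one_{T_\rho}$ by a depth-first enumeration of the codes with sum at most $\rho$. Increasing the current code entry by one is a single adjacent swap, which is undone on return. There are at most $n$ such codes, so this takes time $O(nK)$ and $O(K)$ additional words. Finally, solve
\[
H\mu=\sum_{j=0}^\rho\gamma_j\,H\one_{T_j}
\]
over $\Fp$ by Gaussian elimination. If there is no solution, reject. Otherwise read the $\gamma_j$ as integers in $[0,p)$, let $\gamma_j=0$ for $j>\rho$, and accept exactly when the sequence $\gamma_0,\dots,\gamma_D$ is non-increasing and non-constant.

Suppose that $H$ is injective on the span of $\mu,\one_{T_0},\dots,\one_{T_\rho}$. Then $\gamma$ is a solution exactly when $\mu=\sum_j\gamma_j\one_{T_j}$ modulo $p$. Since $0\le\mu\le n<p$, this is an equality of integers. So the answer is correct by Lemma~\ref{lem:borda}. The error probability is at most $0.16$. The memory is $O(K+m^3)=O(K^6)$ words. The elimination takes time $O(m^4+m\log p)$, which is $O(nK)$ because $m=O(\log^2 2n)$.

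(2) Suppose that two players hold subsets $X$ and $Y$ of a set of size $t$. Deciding whether $X\cap Y=\emptyset$ with error at most $1/3$ requires $\Omega(t)$ bits of communication \cite{KS}. Fix $\sigma_0$ and choose $j\ge2$ with $t_j\ge(K!-K)/(D-1)$. Let $X,Y\subseteq T_j$. The first player supplies three voters with preference $\sigma_0$, and one voter for each member of $T_1\cup\dots\cup T_{j-1}\cup X$. The second supplies one voter for each member of $Y$.

The only most frequent preference is $\sigma_0$, so it is the only possible center. It is a center of Flexible Consensus exactly when no member of $T_j$ has frequency 2, that is, when $X\cap Y=\emptyset$. The players learn $n$ by exchanging $|X|$ and $|Y|$. They can then simulate a $q$-pass algorithm with $s$ bits of memory, using $O(qs+\log t_j)$ bits of communication in all. Hence $s=\Omega(t_j/q)=\Omega(K!/(qK^2))$.
\end{proof}

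\section{Conclusion}

Flexible Consensus and consensus of every level can be detected in time linear in the size of the input, and this cannot be improved in the worst case. The two notions studied in \cite{NNS} thus have the same time complexity, although their memory requirements in a single pass differ exponentially.

Our bounds are asymptotic. The estimate \eqref{eq:L} hides large constants, particularly in Lemma~\ref{lem:zstar}, and we have not tried to optimize them or the exponent in Theorem~\ref{thm:stream}. Since exact consensus was rare in the data examined in \cite{NNS}, a natural next question is how quickly one can find the least number of voters whose removal creates it.

\appendix
\section*{APPENDICES}

\section{The partial sums of a majority comparison}\label{app:slack}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Pairing $\tau$ with $w^{ab}\tau$ and using \eqref{eq:switch} gives
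\[
S_j(\eps^{ab})=\bigl|\{\tau\in C(a>b):\ d(\tau)\le j<d(w^{ab}\tau)\}\bigr|.
\]
Let $e_j=|T_j\cap C(a>b)|$. By \eqref{eq:switch}, the displayed set contains $T_j\cap C(a>b)$. It also contains the image under $w^{ab}$ of $T_{j+1}\cap C(b>a)$, which has $e_{D-1-j}$ members by reversal. Hence
\[
S_j(\eps^{ab})\ge\max(e_j,e_{D-1-j})\qquad(0\le j\le D-1).
\]
Since $e_0=1$, it remains to show that $e_j\ge2$ for $1\le j\le(D-1)/2$.

Let $b$ be the $i$-th alternative of $\sigma_0$. Every code with $c_i=0$ describes a member of $C(a>b)$. Among the other entries, $K-2\ge2$ can take more than one value. Their maximal total is $D-(i-1)\ge D-(K-1)$, and this exceeds $(D-1)/2$ for $K\ge4$. So there is a code with $c_i=0$ and sum $j$, and its $K-2$ variable entries are neither all zero nor all maximal. As there are at least two of them, we can choose two different ones, the first positive and the second below its maximum. Moving one unit from the first to the second gives another code with $c_i=0$ and sum $j$.
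\end{proof}

\section{Prescribing parities moves a minimizer by at most $L$}\label{app:prox}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Let $y$ be a minimizer over $\Lambda$ and $y'$ a minimizer over all paths. Keep whichever of them is given, and choose the other so that $u=y-y'$ has the least $\ell_1$ norm. Put $u_{-1}=u_L=0$.

Suppose that some coordinate of $u$ exceeds $L$. There are only $L-1$ other coordinates, so some $v\in\{1,\dots,L\}$ is not a value of $u$. The set $I=\{j:u_j>v\}$ is non-empty, and
\[
u_j-u_k\ge2\qquad\text{for all }j\in I\text{ and }k\in\{-1,\dots,L\}\setminus I .
\]
In particular $u_j\ge2$ on $I$. So $\tilde y=y-2\cdot\one_I$ and $\tilde y'=y'+2\cdot\one_I$ are paths, and $\tilde y\in\Lambda$.

If $j-1$ and $j$ are both in $I$ or both outside it, the $j$-th increments of the two paths do not change. Otherwise the $j$-th increments of $y$ and $y'$ differ by at least 2, the larger one decreases by 2, and the smaller one increases by 2. By convexity of the $G_j$,
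\[
\Psi(\tilde y)+\Psi(\tilde y')\le\Psi(y)+\Psi(y').
\]
So $\tilde y$ is a minimizer over $\Lambda$ and $\tilde y'$ is a minimizer over all paths. But $\|\tilde y-y'\|_1=\|y-\tilde y'\|_1=\|u\|_1-2|I|$, which contradicts our choice. If some coordinate of $u$ is below $-L$, the same argument applies to $-u$, lowering $y'$ and raising $y$.
\end{proof}

\section{The random map is injective on a small subspace}\label{app:sketch}

Let $V\subseteq\Fp^{\prefs}$ be a fixed subspace of dimension $k\le m$. Regard the $g(\tau)$ as monomials in the variables $\xi_a$. They are distinct and have degree at most $K^2$. Order the preferences by the lexicographic order of their monomials. By elimination, $V$ has a basis $f_1,\dots,f_k$ such that the largest preferences $\lambda_1,\dots,\lambda_k$ in their supports are distinct.

Distinct preferences have distinct position vectors modulo $p$, since $p>K$. Their hash values before the reduction modulo $B$ are therefore independent and uniform. So they collide under $h$ with probability at most $1/B+1/p\le2/B$. It follows that $h(\lambda_1),\dots,h(\lambda_k)$ are distinct with probability at least $1-m^2/B=0.9$.

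Fix such an $h$, and consider the $k\times k$ matrix whose $(i,l)$ entry is the polynomial $(Hf_i)_{h(\lambda_l)}$. The largest monomial in row $i$ is $g(\lambda_i)$, and it occurs only in the diagonal entry. So $\prod_ig(\lambda_i)$ has a non-zero coefficient in the determinant. The determinant is thus a non-zero polynomial of degree at most $mK^2$. By the Schwartz--Zippel lemma, it vanishes at the random point $\xi$ with probability at most $mK^2/p\le0.05$. When it does not vanish, $H$ is injective on $V$. This happens with probability at least $0.85$. \qed

\end{document}
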